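# On the Exact Correlation Exponent of Randomized Boolean Functions with Large Effective Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents observe $n$ samples of a pair of dependent finite-alphabet memoryless sources. Each outputs one bit, possibly using private coins. If the dependency spectrum of each bit vanishes below effective length $k$, the inequality of Shirani and Pradhan bounds the correlation of the bits by $\psi^k$, where $\psi$ is the maximal correlation of the sources. We determine how far this bound can be improved. We prove a single-letter bound, given by a semidefinite program, which holds at every blocklength. We construct randomized functions that attain its exponent whenever the two effective lengths are fixed fractions of $n$ smaller than one. For $\psi<1$, outside an explicit class of sources, the optimum is $\psi^k e^{-\Theta(k^2/n)}$ up to a constant factor. Among binary sources, only the doubly symmetric ones are exceptions. For sources with a common part whose most likely value has probability $1-p\in(1/2,1)$, agreement on a bit has a sharp threshold at effective length $p(3-2p)n$.

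## I. Introduction

How well can two agents coordinate a binary decision without communicating? The agents observe sequences $X^n$ and $Y^n$ from a pair of discrete memoryless sources (DMS), and they wish to output unbiased bits that agree as often as possible. The question arises in distributed source coding and in key generation, usually with further constraints on the decision functions.

The classical results concern common information. Gács and Körner [1] showed that the rate of randomness on which the agents can agree is the entropy of the common part of $X$ and $Y$. Witsenhausen [2] showed that the correlation of the two bits is at most the maximal correlation $\psi$ of a single sample.

Shirani and Pradhan [3] refined the latter bound using the dependency spectrum. They decompose the decision functions into components $f_{\mathbf i}$ and $g_{\mathbf i}$ of effective length $N_{\mathbf i}$. The inequality underlying their theorem is
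$$\mathbb E[f(X^n)g(Y^n)]\le\sum_{\mathbf i}\psi^{N_{\mathbf i}}\|f_{\mathbf i}\|\,\|g_{\mathbf i}\|. \tag{1}$$
In [3] the sources are binary and the coefficient is written as $1-2P(X\ne Y)$. General alphabets are treated in [4]. The purpose of (1) is to handle lower bounds on the effective length. If $f$ has no components shorter than $k$, and $g$ has none shorter than $l$, it gives a correlation of at most
$$\psi^{\max(k,l)}. \tag{2}$$
Parities attain (2) on the doubly symmetric binary source.

Functions with no short components are also called resilient [5], [6], and they form the tail spaces of [8], [9]. The Gaussian bounds of [7] apply to resilient functions but do not decay with $k$. The estimates of [8], [9] concern the uniform cube and are independent of $n$. To our knowledge, the exponent in (2) has not been improved for any source.

In this paper, we find the true exponent for every dependent pair of finite-alphabet sources, when the agents have private coins. Inequality (1) uses only the variance of a decision function. We also use its boundedness, and this makes the blocklength matter. We first define a single-letter semidefinite program whose constraints are Pick's conditions [10] for analytic interpolation. A dual solution yields an analytic family of matrices, and the upper bound follows by subharmonicity. A primal solution yields a product of analytic maps, whose Taylor coefficients give decision functions with the same exponent. We then evaluate the program in several regimes.

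Several of our tools are borrowed. Complex-analytic treatments of tail spaces appear in [8], [9], and analytic families of operators go back to Stein [11]. Vector relaxations are tensorized by semidefinite duality in [12]. Gaussian rounding is standard; see [13].

Section II fixes the notation. Section III introduces the program, Section IV states the results, and Section V concludes. The longer proofs are in the Appendix.

## II. Notation

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and every letter has positive probability. The maximal correlation $\psi$ is the largest value of $\mathbb E[\phi(X)\eta(Y)]$ over real functions with zero mean and unit variance. Throughout, $X$ and $Y$ are dependent, so $\psi>0$.

We write $|\cdot|$ for the Euclidean or Hermitian norm, $\|f\|^2=\mathbb E|f|^2$, and $\mathrm{sd}$ for standard deviation. A string $\mathbf i\in\{0,1\}^n$ has Hamming weight $N_{\mathbf i}$ and selects the subsequence $X_{\mathbf i}$. The orthogonal (Hoeffding) decomposition used in [3] is $f=\sum_{\mathbf i}f_{\mathbf i}$, where $f_{\mathbf i}$ depends only on $X_{\mathbf i}$ and has zero mean in each of those variables. Logarithms are natural, $x^+=\max(x,0)$, and
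$$L\triangleq5\log(|\mathcal X||\mathcal Y|).$$

## III. The *Pick Program* of a Pair of Sources

In this section, we formulate the problem and define the single-letter quantity that solves it. An agent who outputs $\pm1$ using private coins is described by the conditional mean $f:\mathcal X^n\to[-1,1]$ of the output. Agents $f$ and $g$ disagree with probability $(1-\mathbb E[fg])/2$.

**Definition 1.** A function $f$ has *effective length at least $k$* if $f_{\mathbf i}=0$ whenever $N_{\mathbf i}<k$. For vector-valued functions, this is required of every coordinate.

Equivalently, $\mathbb E[f|X_{\mathbf i}]=0$ whenever $N_{\mathbf i}<k$. For $k\geq 1$, this says that the output bit is unbiased and independent of any $k-1$ source symbols. These functions form the span of the products $\prod_t h_t(x_t)$ that have at least $k$ zero-mean factors.

**Definition 2.** For $0\le k,l\le n$, let $C_n(k,l)$ be the maximum of $\mathbb E[f(X^n)g(Y^n)]$ over $[-1,1]$-valued functions $f$ and $g$ of effective lengths at least $k$ and $l$, respectively.

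**Remark 1.** Upper bounds on $C_n$ apply to deterministic functions. They also apply to the centered functions $\tilde e=e-P(e=1)$ of [3], since $|\tilde e|\le1$.

**Example 1.** Let $X$ and $Y$ be Bernoulli($p$), with $p<1/2$ and correlation coefficient $\psi$. The only functions of effective length $n$ are the multiples of $\prod_t(x_t-p)$. Therefore
$$C_n(n,n)=\Big(\frac{\psi p}{1-p}\Big)^n,$$
which is exponentially smaller than (2).

For $\sigma\in(0,1)$ and vectors $u,a\in\mathbb R^d$, define the Pick matrix
$$M_\sigma(u,a)=\begin{pmatrix}1-|u|^2&1-\langle u,a\rangle\\[2pt]1-\langle u,a\rangle&\dfrac{1-|a|^2}{1-\sigma^2}\end{pmatrix}.$$

**Definition 3 (Pick program).** A pair of maps $u,a:\mathcal X\to\mathbb R^d$ is *$\sigma$-admissible* if $\mathbb Eu(X)=0$ and $M_\sigma(u(x),a(x))\succeq0$ for every $x$. For $\sigma,\tau\in(0,1)$, let
$$\Lambda(\sigma,\tau)\triangleq\frac1{\sigma\tau}\max\mathbb E\langle a(X),b(Y)\rangle .$$
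The maximum is over $\sigma$-admissible pairs $(u,a)$ on $\mathcal X$ and $\tau$-admissible pairs $(v,b)$ on $\mathcal Y$.

This is a semidefinite program in the Gram matrix of $2|\mathcal X|+2|\mathcal Y|$ vectors, so we fix $d$ equal to that number. All the vectors lie in the unit ball. Taking $u=v=0$, $a=\sigma e$ and $b=\tau e$ for a unit vector $e$ shows that $\Lambda\ge1$.

The meaning of the constraint comes from the following case of Pick's theorem [10].

**Lemma 1.** *If $M_\sigma(u,a)\succeq0$, there is a $\mathbb C^d$-valued function $h$, analytic on a neighborhood of the closed unit disc and with real Taylor coefficients, such that $h(0)=u$, $h(\sigma)=a$, and $|h(z)|\le1$ for $|z|\le1$.*

*Proof.* If $u=a$, take $h$ constant. Otherwise, write $u=c+\rho u'e$ and $a=c+\rho a'e$, where $e$ is a unit vector, $c\perp e$, and $\rho^2=1-|c|^2>0$. Then $M_\sigma(u,a)=\rho^2M_\sigma(u',a')$. The determinant condition reads $|a'-u'|\le\sigma(1-u'a')$, which forces $|u'|<1$. Take
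$$h(z)=c+\rho\,\frac{u'+wz}{1+u'wz}\,e,\qquad w=\frac{a'-u'}{\sigma(1-u'a')}\in[-1,1].\qquad\blacksquare$$

The next lemma converts vector-valued functions into decision functions. The conversion is linear, so it preserves effective length.

**Lemma 2.** *Let $F$ on $\mathcal X^n$ and $G$ on $\mathcal Y^n$ take values in the unit ball of a Euclidean space, and have effective lengths at least $k$ and $l$. Then $\mathbb E\langle F,G\rangle\le Ln\,C_n(k,l)$.*

*Proof.* Let $\zeta$ be a standard Gaussian vector. Let $T$ be the largest of the numbers $\langle F(x^n),\zeta\rangle^2$ and $\langle G(y^n),\zeta\rangle^2$. For each fixed $\zeta$,
$$\mathbb E[\langle F,\zeta\rangle\langle G,\zeta\rangle]\le T\,C_n(k,l).$$
Average over $\zeta$, and use
$$\mathbb ET\le4\log\mathbb Ee^{T/4}\le4\log\big(\sqrt2(|\mathcal X|^n+|\mathcal Y|^n)\big)\le Ln.\qquad\blacksquare$$

The last lemma will be used to evaluate the program. Put $\kappa=(1-\sigma^2)/\sigma^2$. Given maps $(u,a)$ with $\mathbb Eu=0$, define
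$$w=a-u,\qquad m=\mathbb Ea,\qquad\tilde a=a-m,\qquad\tilde w=w-m,$$
$$\delta=1-|a|^2-\kappa|w|^2,\qquad\Delta=\mathbb E\delta+\kappa\|\tilde w\|^2.$$

**Lemma 3.** *The pair $(u,a)$ is $\sigma$-admissible if and only if, at every letter,*
$$|u|\le1,\qquad\delta\ge0,\qquad\kappa\langle u,w\rangle^2\le\delta(1-|u|^2). \tag{3}$$
*In that case,*
$$|m|^2=\sigma^2(1-\|\tilde a\|^2-\Delta), \tag{4}$$
$$\mathrm{sd}(|\tilde a|^2)\le2\sqrt{\frac{1+\sigma^2}{1-\sigma^2}\,\Delta}+O\big(\Delta+\|\tilde a\|\sqrt\Delta\big). \tag{5}$$
*For a fixed source, the implied constant is uniform over $\sigma$ in compact subsets of $(0,1)$.*

*Proof.* In $M_\sigma$, subtract the first row from the second, and then the first column from the second. The result has diagonal entries $1-|u|^2$ and $\delta/\kappa$, and off-diagonal entry $-\langle u,w\rangle$. This proves (3). Averaging the definition of $\delta$ gives (4).

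Expanding $a=u+w$ in the same definition gives
$$|u|^2=1-\frac{|m|^2}{\sigma^2}-2\langle u,w\rangle-\frac{2\langle m,\tilde w\rangle}{\sigma^2}-\Big(\delta+\frac{|\tilde w|^2}{\sigma^2}\Big).$$
The last bracket is nonnegative with mean $O(\Delta)$. Since the alphabet is finite, it is $O(\Delta)$ at every letter. Using (3), $|m|\le\sigma$ and the Cauchy–Schwarz inequality, we obtain
$$\mathrm{sd}(|u|^2)\le2\sqrt{\frac{\mathbb E\delta}\kappa}+\frac{2\|\tilde w\|}\sigma+O(\Delta)\le2\sqrt{\frac{1+\sigma^{-2}}\kappa\,\Delta}+O(\Delta).$$
Finally, $|\tilde a|^2-|u|^2=2\langle\tilde a,\tilde w\rangle-|\tilde w|^2$ is within the error term of (5). $\blacksquare$

## IV. Correlation Preservation at Large Effective Length

Our main results are an upper bound and a matching construction. All results in this section are proved in the Appendix.

**Theorem 1.** *For all $n$, all $0\le k,l\le n$, and all $\sigma,\tau\in(0,1)$,*
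$$C_n(k,l)\le\sigma^k\tau^l\Lambda(\sigma,\tau)^n.$$

**Theorem 2.** *For every $n$ and all $\sigma,\tau\in(0,1)$, there exist $0\le k,l\le n$ such that*
$$C_n(k,l)\ge\frac{(1-\sigma)(1-\tau)}{4Ln^3}\,\sigma^k\tau^l\Lambda(\sigma,\tau)^n. \tag{6}$$
*For all $\alpha,\beta\in[0,1)$, the limit $\mathcal E(\alpha,\beta)\triangleq\lim_n\frac1n\log C_n(\lceil\alpha n\rceil,\lceil\beta n\rceil)$ exists, and*
$$\mathcal E(\alpha,\beta)=\inf_{0<\sigma,\tau<1}\big[\alpha\log\sigma+\beta\log\tau+\log\Lambda(\sigma,\tau)\big]. \tag{7}$$

**Remark 2.** Suppose $\sigma\tau\ge\psi$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle a,b\rangle\le|\mathbb Ea||\mathbb Eb|+\psi\|\tilde a\|\|\tilde b\|\le\sigma\tau,$$
so $\Lambda=1$. This range of parameters recovers (2). Any improvement comes from the range $\sigma\tau<\psi$.

We next identify the sources for which the exponent improves.

**Definition 4.** The pair $(X,Y)$ is *flat* if there are zero-mean maps $\phi(X)$ and $\eta(Y)$ into a Euclidean unit sphere with $\mathbb E\langle\phi(X),\eta(Y)\rangle=\psi$.

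A flat pair has no letter of probability greater than $1/2$. A binary pair is flat exactly when both marginals are uniform.

**Theorem 3.** *Let $\psi<1$ and $1\le k\le n$. If $(X,Y)$ is flat, then $\psi^k/(Lk)\le C_n(k,k)\le\psi^k$. Otherwise, there are constants $c_1,c_2>0$, depending only on the source, such that*
$$\tfrac14\,\psi^ke^{-c_2k^2/n}\le C_n(k,k)\le\psi^ke^{-c_1k^2/n}.$$

Thus, for a non-flat source with $\psi<1$, the bound $\psi^k$ is tight up to a constant factor if and only if $k=O(\sqrt n)$. For biased binary sources with equal marginals, the leading loss in the exponent has a closed form.

**Theorem 4.** *Let $X$ and $Y$ be Bernoulli($p$), $p\ne1/2$, with correlation coefficient $\psi\in(0,1)$. As $\alpha\to0$,*
$$\mathcal E(\alpha,\alpha)=\alpha\log\psi-K\alpha^2+O(\alpha^3),\qquad K=\frac{1-\psi}{1+\psi}\cdot\frac{(1-2p)^2}{4p(1-p)}.$$

When the sources have common information, $\psi=1$ and (2) is vacuous. Theorem 1 still gives a sharp answer. Let $V$ be the common part of the sources, that is, the connected component containing $(X,Y)$ in the bipartite support graph of $P_{XY}$.

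**Theorem 5.** *Suppose the most likely value of $V$ has probability $1-p$, where $0<p<1/2$. Let $k=\lceil\alpha n\rceil$ with $\alpha\in(0,1)$ fixed.*

*1) If $\alpha<p(3-2p)$, then $C_n(k,k)\to1$.*

*2) If $\alpha>p(3-2p)$, then $C_n(k,k)\to0$ exponentially in $n$.*

Lastly, we consider the role of the private coins. They cannot simply be removed. If $p$ is transcendental, no $\pm1$-valued function of Bernoulli($p$) bits is unbiased, because its mean is a nonzero integer polynomial in $p$. For small $\alpha$ and $\beta$, however, an exponentially small tolerance can replace the coins. Write $f^{<k}=\sum_{N_{\mathbf i}<k}f_{\mathbf i}$.

**Proposition 1.** *There are constants $\alpha_0,c>0$, depending only on the source, with the following property. Let $k=\lceil\alpha n\rceil$ and $l=\lceil\beta n\rceil$, where $0\le\alpha,\beta\le\alpha_0$. Let $C_n^{\det}$ be the maximum of $\mathbb E[fg]$ over $\pm1$-valued functions with $\|f^{<k}\|,\|g^{<l}\|\le e^{-cn}$. Then*
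$$(1-o(1))\,C_n(k,l)\le C_n^{\det}\le(4+o(1))\,C_n(k,l).$$

## V. Conclusion

For dependent finite-alphabet sources and agents with private coins, the best correlation at effective lengths $\alpha n,\beta n<n$ has the single-letter exponent (7). When $\psi<1$ and the two lengths are equal and positive, the exponent given by the dependency-spectrum bound is correct precisely for flat sources. We have not determined the subexponential factors. Nor have we determined the optimum over deterministic functions whose short components vanish exactly, which depends on the arithmetic of the source probabilities.

## Appendix

### A. Proof of Theorem 1

We put a dual solution in a normal form, build an analytic family of matrices from it, and tensorize. Write $\Lambda=\Lambda(\sigma,\tau)$.

**Step 1.** The Gram matrices of the families $(u,a,v,b)$ with $\mathbb Eu=\mathbb Ev=0$ form a convex cone. The Pick matrices are affine in the Gram matrix, and they are positive definite at the zero Gram matrix. So Slater's condition holds. Lagrange duality gives $2\times2$ matrices $Z_x,Z'_y\succeq0$ such that, on the whole cone,
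$$\mathbb E\langle a,b\rangle+\sum_x\mathrm{tr}\,Z_xM_\sigma(u(x),a(x))+\sum_y\mathrm{tr}\,Z'_yM_\tau(v(y),b(y))\le\sigma\tau\Lambda.$$

For scalars $u$ and $a$, we have $\mathrm{tr}\,Z_xM_\sigma(u,a)=Q_x(1,1)-Q_x(u,a)$, where
$$Q_x(u,a)=(Z_x)_{11}u^2+2(Z_x)_{12}ua+\frac{(Z_x)_{22}}{1-\sigma^2}a^2.$$
Define $Q'_y$ in the same way. Put $c_X=\sum_xQ_x(1,1)$ and $c_Y=\sum_yQ'_y(1,1)$. Scaling the functions to zero, and then to infinity, gives
$$c_X+c_Y\le\sigma\tau\Lambda, \tag{8}$$
$$\mathbb E[a(X)b(Y)]\le\sum_xQ_x(u(x),a(x))+\sum_yQ'_y(v(y),b(y)). \tag{9}$$
Here (9) holds for all real functions $a,b$ and all zero-mean real functions $u,v$.

Adding $t\begin{pmatrix}1&-1\\-1&1-\sigma^2\end{pmatrix}$ to $Z_x$, with $t\ge0$, adds $t(u-a)^2$ to $Q_x$. This preserves (8) and (9). The displayed matrix is indefinite, so for some $t\ge0$ the sum is positive semidefinite and singular. Hence we may assume that $Z_x=\kappa\,(r_x,-s_x)^T(r_x,-s_x)$ for real numbers $r_x,s_x$. Then
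$$Q_x(u,a)=s_x^2a^2+\kappa(s_xa-r_xu)^2.$$
We make the same reduction for each $Z'_y$.

**Step 2.** Regard functions on $\mathcal X$ as vectors with the unweighted Euclidean norm. Let $R=\mathrm{diag}(r_x)$ and $S=\mathrm{diag}(s_x)$. Let $\Pi$ be the orthogonal projection onto $\{Ru:\mathbb Eu(X)=0\}$. Define
$$D(z)=S+\Big(1-\frac z\sigma\Big)(R-S),\qquad A(z)=(I-\Pi+z\Pi)D(z).$$
Then $A(0)u=(I-\Pi)Ru=0$ for every zero-mean $u$. Moreover,
$$\min_{\mathbb Eu=0}\sum_xQ_x(u(x),a(x))=|Sa|^2+\kappa|(I-\Pi)Sa|^2=\sigma^{-2}|A(\sigma)a|^2.$$

Define $B(z)$ similarly on $\mathcal Y$. Minimize the right side of (9) over $u$ and $v$. Then replace $(a,b)$ by $(\pm\lambda a,b/\lambda)$ and optimize over $\lambda>0$. This gives
$$|\mathbb E[a(X)b(Y)]|\le\frac2{\sigma\tau}|A(\sigma)a|\,|B(\tau)b|.$$
Equivalently, the matrix $P_{XY}$ factors as $\frac2{\sigma\tau}A(\sigma)^T\Omega B(\tau)$, where $\Omega$ has operator norm at most one. Taking tensor powers,
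$$\mathbb E[fg]\le\Big(\frac2{\sigma\tau}\Big)^n|A(\sigma)^{\otimes n}f|\,|B(\tau)^{\otimes n}g|. \tag{10}$$

**Step 3.** Let $f$ be $[-1,1]$-valued with effective length at least $k$. It is a sum of products having at least $k$ zero-mean factors, and $A(0)$ annihilates each such factor. Hence $H(z)=z^{-k}A(z)^{\otimes n}f$ is a vector-valued polynomial.

On the unit circle, $I-\Pi+z\Pi$ is unitary. Since $|f(x^n)|\le1$ for every $x^n$, we get
$$|H(z)|^2=|D(z)^{\otimes n}f|^2\le\Big(\sum_x|D_{xx}(z)|^2\Big)^n,\qquad|z|=1.$$

Let $\omega$ be the Poisson measure of the point $\sigma$ on the circle. It satisfies $\int(z-\sigma)\,d\omega=0$ and $\int|z-\sigma|^2d\omega=1-\sigma^2$. The function $\log|H|$ is subharmonic, and therefore so is $|H|^{2/n}$. Thus
$$|H(\sigma)|^{2/n}\le\int\sum_x|D_{xx}(z)|^2\,d\omega=\sum_x\big(s_x^2+\kappa(r_x-s_x)^2\big)=c_X.$$
So $|A(\sigma)^{\otimes n}f|\le\sigma^kc_X^{n/2}$. Likewise, $|B(\tau)^{\otimes n}g|\le\tau^lc_Y^{n/2}$. Substitute these bounds into (10), and use $2\sqrt{c_Xc_Y}\le\sigma\tau\Lambda$, which follows from (8). $\blacksquare$

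### B. Proof of Theorem 2

**Step 1.** We prove (6). Take an optimal solution $(u,a,v,b)$ of the Pick program. For each $x$, let $h_x$ be the map given by Lemma 1 for $(u(x),a(x))$. Expand
$$h_{x_1}(z)\otimes\cdots\otimes h_{x_n}(z)=\sum_{i\ge0}F_i(x^n)z^i.$$
The coefficients are real vectors, and $|F_i|\le1$ by Cauchy's estimate. Every term contributing to $F_i$ contains at least $n-i$ factors $h_{x_t}(0)=u(x_t)$, and these have zero mean. So $F_i$ has effective length at least $(n-i)^+$.

Construct $G_j$ from $(v,b)$ in the same way. Evaluating the two series at $\sigma$ and $\tau$, and applying Lemma 2, gives
$$(\sigma\tau\Lambda)^n=\sum_{i,j\ge0}\sigma^i\tau^j\,\mathbb E\langle F_i,G_j\rangle\le Ln\sum_{i,j\ge0}\sigma^i\tau^jC_n\big((n-i)^+,(n-j)^+\big).$$
Let $M=\max_{k,l}\sigma^{n-k}\tau^{n-l}C_n(k,l)$. The $(i,j)$ term of the last sum is at most $M\sigma^{(i-n)^+}\tau^{(j-n)^+}$. Hence that sum is at most
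$$M\Big(n+\frac1{1-\sigma}\Big)\Big(n+\frac1{1-\tau}\Big)\le\frac{4n^2M}{(1-\sigma)(1-\tau)}.$$
This proves (6).

**Step 2.** We prove (7). Multiplying functions of disjoint blocks shows that
$$C_{n+n'}(k+k',l+l')\ge C_n(k,l)\,C_{n'}(k',l').$$
Also, $C_n(k,l)$ is nonincreasing in $k$ and $l$, and $C_1(1,1)>0$. By Fekete's lemma, the limit $\mathcal E$ exists on $[0,1]^2$, is finite, and equals the supremum over $n$. In particular, $C_n(k,l)\le e^{n\mathcal E(k/n,l/n)}$.

The function $\mathcal E$ is concave. To see this, split $n$ into blocks of lengths $\lfloor\theta n\rfloor$ and $\lfloor(1-\theta)n\rfloor$, and use $C_1(1,1)$ on the remaining letter, if there is one.

Theorem 1 and (6) now give
$$\log\Lambda(\sigma,\tau)=\sup_{0\le\alpha,\beta\le1}\big[\mathcal E(\alpha,\beta)-\alpha\log\sigma-\beta\log\tau\big]. \tag{11}$$
So $\mathcal E$ is at most the right side of (7).

For the reverse inequality, extend $\mathcal E$ to $(-\infty,1]^2$ as $\mathcal E(\alpha^+,\beta^+)$. The extension is concave and nonincreasing. A point $(\alpha,\beta)\in[0,1)^2$ is interior, so it has a supergradient $(\log\sigma_0,\log\tau_0)$ with $\sigma_0,\tau_0\in(0,1]$. Take $\sigma=\sigma_0e^{-\varepsilon}$ and $\tau=\tau_0e^{-\varepsilon}$. By (11), the bracket in (7) is at most $\mathcal E(\alpha,\beta)+2\varepsilon$. Let $\varepsilon\downarrow0$. $\blacksquare$

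### C. Proof of Theorem 3

If the source is flat, apply Lemma 2 at blocklength $k$ to $\bigotimes_{t\le k}\phi(x_t)$ and $\bigotimes_{t\le k}\eta(y_t)$. This gives $C_n(k,k)\ge C_k(k,k)\ge\psi^k/(Lk)$. The upper bound is (2). Assume from now on that the source is not flat.

**Step 1.** We prove the upper bound. Let $\sigma^2=\psi e^{-t}$ with $0\le t\le1$, and put $\lambda(t)=\Lambda(\sigma,\sigma)$. Take an optimal solution. Let $\bar\Delta$ be the average of the quantities $\Delta$ of its two admissible pairs, and set
$$N=\frac{\|\tilde a\|^2+\|\tilde b\|^2}2,\qquad J=N-\frac{\mathbb E\langle\tilde a,\tilde b\rangle}\psi.$$
By (4), $N,\bar\Delta\le1$. By the definition of $\psi$, $0\le J\le2N$. Applying (4) to both means gives
$$1\le\lambda(t)\le1-N-\bar\Delta+e^t(N-J)\le1+(e^t-1)N-J-\bar\Delta. \tag{12}$$

The expression $J+\mathrm{sd}(|\tilde a|^2)+\mathrm{sd}(|\tilde b|^2)$ is continuous and homogeneous of degree two in the zero-mean pair $(\tilde a,\tilde b)$. Suppose it vanished at a point with $N=1$. Then $J=0$ would force $\|\tilde a\|=\|\tilde b\|=1$, both maps would take values in the unit sphere, and the source would be flat. By compactness, the expression is therefore at least a positive multiple of $N$.

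Combining this with (5) gives $N=O(J+\sqrt{\bar\Delta})$. Hence, for a constant $c>0$ depending only on the source,
$$J+\bar\Delta\ge cN^2. \tag{13}$$
By (12) and (13), $\lambda(t)\le1+2tN-cN^2\le1+c't^2$ for some $c'\ge1$. Theorem 1 with $t=k/(2c'n)$ gives
$$C_n(k,k)\le\psi^ke^{-kt+c'nt^2}=\psi^ke^{-k^2/(4c'n)}.$$

**Step 2.** We prove the lower bound. Let $r=\lfloor n/(2k)\rfloor$, and let $r_0$ be a large constant depending on the source. If $r<r_0$, then $k/n>1/(2r_0)$, and the bound $C_n(k,k)\ge C_1(1,1)^k$ suffices.

Otherwise, choose $k$ disjoint groups, each consisting of $r$ pairs of coordinates. Let $\phi,\eta$ be real functions with zero mean and unit variance that attain $\psi$. In group $j$, let $\xi_j\in\mathbb R^r$ list the differences $\phi(X_s)-\phi(X_{s'})$ over the pairs $(s,s')$. Define $\xi'_j$ from $\eta$ and $Y^n$ in the same way. For a standard Gaussian tensor $\zeta$, put
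$$f=\mathrm{sign}\langle\zeta,\xi_1\otimes\cdots\otimes\xi_k\rangle,\qquad g=\mathrm{sign}\langle\zeta,\xi'_1\otimes\cdots\otimes\xi'_k\rangle,$$
with $\mathrm{sign}(0)=0$.

Swapping the members of every pair in one group preserves the source distribution and negates $f$ and $g$. Any set of fewer than $k$ coordinates misses some group. Hence, for every $\zeta$, both functions have effective length at least $k$.

Let $Z_j$ be the cosine of the angle between $\xi_j$ and $\xi'_j$, with $Z_j=0$ if either vector vanishes. The $Z_j$ are independent copies of a variable $Z\in[-1,1]$. This variable is a function of the average of $r$ bounded i.i.d. triples with mean $(2\psi,2,2)$, and the function is smooth near that mean. A second-order Taylor expansion gives $\mathbb EZ=\psi+O(1/r)$. Also, $\mathbb E|Z|^3\to\psi^3<\psi$. So, for $r\ge r_0$ and a constant $c''$,
$$\mathbb E|Z|^3\le\mathbb EZ,\qquad\mathbb EZ\ge\psi e^{-c''/r}.$$

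We now use the Gaussian arcsine identity and the bound $|\arcsin z-z|\le(\pi/2-1)|z|^3$:
$$\mathbb E_\zeta\mathbb E[fg]=\frac2\pi\,\mathbb E\arcsin\prod_{j=1}^kZ_j\ge\Big(\frac4\pi-1\Big)(\mathbb EZ)^k\ge\frac14\psi^ke^{-c''k/r}.$$
Some fixed $\zeta$ does at least as well as the average. Since $r\ge n/(4k)$, the bound follows. $\blacksquare$

### D. Proof of Theorem 4

Let $\chi(x)=(x-p)/\sqrt{p(1-p)}$. Then $\chi^2=1+\gamma\chi$, where $\gamma=(1-2p)/\sqrt{p(1-p)}$. Note that $K=\frac{\gamma^2}4\cdot\frac{1-\psi}{1+\psi}$. In the notation of Appendix C, we show that
$$\lambda(t)=1+\frac{t^2}{4K}+O(t^3)\qquad\text{as }t\downarrow0. \tag{14}$$

**Step 1.** By (12) and (13), an optimal solution satisfies $cN^2\le J+\bar\Delta\le2tN$. So $N=O(t)$ and $\bar\Delta=O(t^2)$.

The function $\tilde a$ is $\chi$ times a fixed vector, and hence $\mathrm{sd}(|\tilde a|^2)=|\gamma|\,\|\tilde a\|^2$. Squaring (5) gives $\Delta\ge K\|\tilde a\|^4-O(t^3)$. The same holds for $\tilde b$, so $\bar\Delta\ge KN^2-O(t^3)$. By (12),
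$$\lambda(t)\le1+tN-KN^2+O(t^3)\le1+\frac{t^2}{4K}+O(t^3).$$

**Step 2.** For the reverse inequality, put
$$\nu=\frac t{2K},\qquad\theta=-\frac{\sigma\gamma}{2(1+\sigma^2)},\qquad u=(\theta\nu\chi,\sqrt\nu\,\chi),\qquad a=u+(w_1,0).$$
Here $w_1(x)$ is the positive root of the quadratic equation
$$\delta(1-|u|^2)=\kappa u_1^2w_1^2,\qquad\text{where }\delta=1-|u|^2-2u_1w_1-w_1^2/\sigma^2.$$
For small $t$, this pair satisfies (3) and is therefore admissible. Expanding the root gives
$$w_1=\sigma\Big(1-\frac\nu2-\nu\Big(\frac\gamma2+\sigma\theta\Big)\chi\Big)+O(t^2),\qquad\delta=\kappa\sigma^2\theta^2\nu^2\chi^2+O(t^3).$$
Consequently, $\|\tilde a\|^2=\nu+O(t^2)$ and
$$\Delta=(1-\sigma^2)\nu^2\Big(\theta^2+\Big(\frac\gamma2+\sigma\theta\Big)^2\Big)+O(t^3)=K\nu^2+O(t^3).$$

Use the same pair on $\mathcal Y$. Then $\mathbb E\langle a(X),a(Y)\rangle=|m|^2+\psi\|\tilde a\|^2$, and (4) gives
$$\lambda(t)\ge1+(e^t-1)\|\tilde a\|^2-\Delta=1+\frac{t^2}{4K}+O(t^3).$$
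This proves (14).

**Step 3.** By (11), $\log\Lambda$ is convex in $(\log\sigma,\log\tau)$. It is also symmetric, because $P_{XY}$ is symmetric. So we may take $\sigma=\tau$ in (7), which gives
$$\mathcal E(\alpha,\alpha)=\alpha\log\psi+\inf_{t>\log\psi}\big[\log\lambda(t)-\alpha t\big].$$
The bracket is convex in $t$ and vanishes at $t=0$. By (14), for small $\alpha>0$ it is negative at $t=2K\alpha$ and positive at $t=8K\alpha$. The infimum is thus attained in $[0,8K\alpha]$, and by (14) it equals $-K\alpha^2+O(\alpha^3)$. $\blacksquare$

### E. Proof of Theorem 5

Let $v_0$ be the most likely value of $V$, and let $q=1-p$. Note that $p(3-2p)=1-q(q-p)$.

**Step 1.** Suppose $\alpha<p(3-2p)$. Define
$$h_{v_0}(z)=\frac{p+qz}{q+pz},\qquad h_v(z)=-1\quad\text{for }v\ne v_0.$$
These functions are analytic on the closed unit disc and have modulus one on the circle. Also, $\mathbb Eh_V(0)=0$. Write
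$$H(z)=\prod_{t=1}^nh_{V_t}(z)=\sum_{j\ge0}H_jz^j.$$
As in Appendix B, $H_j$ is real and has effective length at least $(n-j)^+$, both as a function of $X^n$ and as a function of $Y^n$.

Let $j_0=\lfloor q(q-p)n\rfloor$ and $T=n-k-j_0$. By the assumption on $\alpha$, $T$ grows linearly in $n$. Both agents use
$$f=\sum_{j\ge0}\Big(1-\frac{|j-j_0|}T\Big)^+H_j=\int_{-\pi}^\pi H(e^{i\theta})e^{-ij_0\theta}\,\Phi_T(\theta)\,d\theta,$$
where $\Phi_T$ is the Fejér kernel, normalized to be a probability density. The sum shows that $f$ has effective length at least $k$. The integral shows that $|f|\le1$.

Let $N$ be the number of indices $t$ with $V_t=v_0$. With probability tending to one, $|N-qn|\le n^{2/3}$. Since $h_{v_0}(e^{i\theta})=\exp(i(q-p)\theta+O(\theta^2))$, on this event
$$H(e^{i\theta})e^{-ij_0\theta}=(-1)^{n-N}+o(1)\qquad\text{uniformly for }|\theta|\le n^{-3/4}.$$
The kernel has mass $O(n^{3/4}/T)=o(1)$ outside this interval. Hence $\mathbb Ef^2\to1$, which proves 1).

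**Step 2.** Let $\sigma^2=1-t$ and $\Gamma(t)=\sigma^2\Lambda(\sigma,\sigma)$. We claim that
$$\liminf_{t\downarrow0}\frac{1-\Gamma(t)}t\ge q(q-p). \tag{15}$$
An optimal solution satisfies
$$2(1-\Gamma)=\mathbb E(1-|a|^2)+\mathbb E(1-|b|^2)+\mathbb E|a(X)-b(Y)|^2. \tag{16}$$

We may assume that the lower limit is finite. Pass to a sequence that attains it and along which all the vectors converge. By (16), the limits of $a$ and $b$ are unit vectors with $a(X)=b(Y)$ almost surely. So both equal one fixed unit vector $e$ on the event $V=v_0$.

Testing the Pick matrix against the vector $(q,-1)$ gives
$$\frac{1-|a|^2}t\ge2q(1-\langle u,a\rangle)-q^2(1-|u|^2).$$
Let $\xi(X)$ be the limit of $\langle u(X),e\rangle$. On $V=v_0$, the limit of the right side is at least
$$2q(1-\xi)-q^2(1-\xi^2)=(1-q\xi)^2-p^2.$$
Since $\mathbb E\xi=0$ and $|\xi|\le1$, we have $q\,\mathbb E[\xi|V=v_0]\le p$. By Jensen's inequality, the conditional mean of $(1-q\xi)^2-p^2$ is at least $q^2-p^2=q-p$.

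Thus $\mathbb E(1-|a|^2)\ge(q(q-p)-o(1))t$ along the sequence. The same holds for $b$, and (15) follows from (16).

Finally, Theorem 1 and (15) give, uniformly in $n$,
$$\frac1n\log C_n(k,k)\le(\alpha-1)\log(1-t)+\log\Gamma(t)\le t\big(p(3-2p)-\alpha\big)+o(t).$$
If $\alpha>p(3-2p)$, the right side is negative for a small fixed $t$. This proves 2). $\blacksquare$

### F. Proof of Proposition 1

Let $\mu_{\min}$ and $\mu_{\max}<1$ be the smallest and largest letter probabilities among the two marginals. Put $c=\frac14\log(1/\mu_{\max})$ and
$$W=\sum_{j<\max(k,l)}\binom nj\mu_{\min}^{-j}.$$
Choose $\alpha_0$ so small that, for all large $n$,
$$W\le e^{2cn},\qquad C_n(k,l)\ge C_1(1,1)^{\max(k,l)}\ge e^{-cn/2}. \tag{17}$$

Consider the space of functions $h$ with $h=h^{<k}$. On the diagonal, its reproducing kernel equals
$$\sum_{N_{\mathbf i}<k}\ \prod_{t:i_t=1}\Big(\frac1{P_X(x_t)}-1\Big)\le W.$$
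So this space has dimension at most $W$, and its elements satisfy $\max|h|\le\sqrt W\,\|h\|$. The same holds on $\mathcal Y^n$.

The bilinear maximum defining $C_n(k,l)$ is attained at a pair of vertices of the two feasible polytopes. Each polytope is a cube cut by at most $W$ independent linear equations, so each vertex has at most $W$ values in $(-1,1)$. Rounding these values to the nearest sign changes the function by at most $(W\mu_{\max}^n)^{1/2}\le e^{-cn}$ in norm. The rounded functions are therefore feasible for $C_n^{\det}$, and
$$C_n^{\det}\ge C_n(k,l)-2e^{-cn}.$$

Conversely, let $f$ and $g$ be feasible for $C_n^{\det}$. Then $\max|f^{<k}|\le1$ and $\max|g^{<l}|\le1$. So $(f-f^{<k})/2$ and $(g-g^{<l})/2$ are feasible for $C_n(k,l)$, and
$$C_n^{\det}\le4C_n(k,l)+2e^{-cn}.$$
By (17), both error terms are $o(C_n(k,l))$. $\blacksquare$
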